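\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\tq}{\tilde{q}}

\title{A necessary and sufficient condition for the unique solvability of the vertical tensor complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the tensor sets for which the vertical tensor complementarity problem has exactly one solution for all constant terms. Firstly, we introduce a class of tensor sets through the Jacobian determinants of their row representatives. Secondly, we prove that unique solvability holds in even order if and only if no representative has a nontrivial zero, the determinants are all nonnegative or all nonpositive, and one representative has degree $\pm1$. The determinants may vanish, and neither injectivity nor local uniqueness is assumed. Finally, we extend the criterion to polynomial data, characterize unique solvability up to sign in odd order, and give a global error bound whose exponent is optimal up to a factor depending only on the dimension.
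\end{abstract}

\section{Introduction}

A basic question about a complementarity problem is whether it has exactly one solution for every constant term. For the linear problem, this happens precisely for $P$-matrices \cite{cps}. For the nonlinear problem, Megiddo and Kojima \cite{mk} characterized the property by the invertibility of an associated map. An account of the theory is given in \cite{fp}.

The tensor complementarity problem of Song and Qi \cite{sq} asks for $x\in R^n$ with
\[
x\wedge(q+\A x^{m-1})=\theta,
\]
where $\A$ is a real tensor of order $m$ and dimension $n$, $\wedge$ is the componentwise minimum and $\theta$ is the zero vector. Bai et al.\ \cite{bhw} showed that a $P$-tensor can give several solutions. They recovered uniqueness for strong $P$-tensors, which are defined by an inequality for every pair of distinct points.

The vertical tensor complementarity problem is formed from $k\ge2$ such tensors $\tA=\{\A_1,\dots,\A_k\}$ and $k$ vectors $\tq=\{q_1,\dots,q_k\}$. It asks for $x\in R^n$ with
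\begin{equation}\label{eq:vtcp}
H_{\tq}(x):=(q_1+\A_1x^{m-1})\wedge\cdots\wedge(q_k+\A_kx^{m-1})=\theta,
\end{equation}
and is written VTCP$(\tA,\tq)$. For $m=2$, Gowda and Sznajder \cite{gs94,sg95} proved that it is uniquely solvable for all $\tq$ exactly when the determinants of all row representative matrices are nonzero and of one sign. This is the row $\mathcal W$-property. For higher order, Che et al.\ \cite{cqw} studied problems of this kind by degree theory. Li and Wu \cite[Theorem 4.7]{lw} gave a sufficient condition for $k=2$ and $m>2$: the set $\tA$ is of type strong $VP$ and $\A_2$ is an $R$-tensor. They named the lack of a necessary and sufficient condition as their motivation. Pham and Nguyen \cite{pn} obtained existence, uniqueness and error bound results for pairs of polynomial maps. Horizontal analogues appear in \cite{ysp,sv}, and \cite{sv} lists further work on the vertical problem. The uniqueness hypotheses of \cite{lw,pn,ysp,sv} just mentioned are again conditions on all pairs of points.

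A determinant criterion for $m>2$ has to allow the determinants to vanish. They always vanish at $\theta$, and they can vanish on hypersurfaces even when the problem is uniquely solvable. Theorems of Gale--Nikaido type \cite{gn} therefore do not apply. The theory of $P_0$-functions allows vanishing minors, but it gives uniqueness only once a solution is known to be isolated \cite{gs99}.

In this paper, we give such a criterion. A row representative of $\tA$ takes each of its $n$ rows from one of the tensors $\A_j$. Theorem \ref{thm:main} states that, for even $m$, the VTCP$(\tA,\tq)$ has exactly one solution for all $\tq$ if and only if
\begin{enumerate}
\item[(1)] no row representative has a zero other than $\theta$;
\item[(2)] their Jacobian determinants are all nonnegative on $R^n$, or all nonpositive on $R^n$;
\item[(3)] one of them has topological degree $\pm1$.
\end{enumerate}
None of the three conditions can be omitted, and for $m=2$ they reduce to the row $\mathcal W$-property. The theorem also shows that, under (1), uniqueness for a dense set of $\tq$ implies existence and uniqueness for every $\tq$. To our knowledge, both statements are new. A more elementary part of the theorem is that type strong $VP$ is itself necessary and sufficient, so the $R$-tensor hypothesis of \cite{lw} is not needed.

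The proofs use several earlier ideas. Lemma \ref{lem:rigid} is a counterpart, for proper polynomial maps, of Church's theorem that a real analytic surjection of a closed manifold onto itself with connected fibers is a homeomorphism \cite{church}. Our proof of it uses the mod $2$ fundamental class of a real algebraic set, in the manner of Borel \cite{borel}. Joining coherently oriented pieces, as in Lemma \ref{lem:glue}, is classical for piecewise affine maps \cite{kl,gs94}. The error bound rests on an inequality of Koll\'ar \cite{kollar}.

The remaining sections are arranged as follows. Section 2 collects notation and the results that we quote. Section 3 introduces the tensor sets of type $VW$ and their index. Section 4 proves the criterion, and then treats polynomial data, odd order and the error bound. Section 5 contains the conclusions.

\section{Preliminaries}

In this section, we fix the notation and state the known results used below.

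Let $[n]=\{1,\dots,n\}$, and let $R^{[m,n]}$ be the space of real tensors of order $m\ge2$ and dimension $n$. For $\A=(a_{i_1\cdots i_m})\in R^{[m,n]}$,
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
The unit tensor $\mathcal I$ satisfies $(\mathcal Ix^{m-1})_i=x_i^{m-1}$. We call $\A$ a \emph{$P$-tensor} if $\max_i x_i(\A x^{m-1})_i>0$ for all $x\ne\theta$, and a \emph{strong $P$-tensor} if
\[
\max_i\,(x_i-y_i)(\A x^{m-1}-\A y^{m-1})_i>0\quad\text{for all }x\neq y\text{ in }R^n.
\]
It is an \emph{$R$-tensor} if $x\wedge(\A x^{m-1}+t(1,\dots,1)^T)=\theta$ with $t\ge0$ forces $x=\theta$. The norm is Euclidean, $e_i$ is the $i$th unit vector, and $F'$ is the Jacobian matrix of $F$.

A continuous map $F:R^n\to R^n$ is \emph{proper} if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. In that case the Brouwer degree $\deg(F,\Omega,b)$ has the same value for all $b$ and all bounded open $\Omega\supseteq F^{-1}(b)$, and we write $\deg F$ for it. Besides additivity and homotopy invariance, we use the following standard facts; see \cite{lloyd,fp}.
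\begin{enumerate}
\item[(D1)] If $F$ is a proper polynomial map, its regular values are dense, and
$\deg F=\sum_{F(x)=b}\operatorname{sgn}\det F'(x)$ for each regular value $b$. If $\deg F\ne0$, then $F$ is onto and $\det F'$ is a nonzero polynomial.
\item[(D2)] A continuous injection between $n$-manifolds without boundary is open. A homeomorphism of $R^n$ has degree $\pm1$. The degree of proper maps is multiplicative under composition.
\item[(D3)] The map $F(x)=\A x^{m-1}$ is proper if and only if $\theta$ is its only zero. In that case $\|F(x)\|\ge c\|x\|^{m-1}$ for some $c>0$, and if $m$ is even then $\deg F$ is odd by Borsuk's theorem. If $\A$ is a $P$-tensor, the linear homotopy to the identity shows that $\deg F=1$.
\end{enumerate}

\begin{lemma}[{\cite[Sections 2.8, 9.2, 9.3, 11.3]{bcr}}]\label{lem:rag}
\leavevmode
\begin{enumerate}
\item[(a)] A semialgebraic set and its real Zariski closure have the same dimension.
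\item[(b)] Let $F$ be a polynomial map and $Y$ a nonempty semialgebraic set. If $\dim F^{-1}(b)\ge1$ for all $b\in Y$, then $\dim F^{-1}(Y)\ge\dim Y+1$.
\item[(c)] A nonempty compact real algebraic set $K$ of dimension $r$ is homeomorphic to a finite simplicial complex of dimension $r$, and $H_r(K;\mathbb Z_2)\ne0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Alexander duality, {\cite[Section VI.8]{bredon}}]\label{lem:alex}
If $K$ is a nonempty proper subset of the sphere $S^n$ that is homeomorphic to a finite simplicial complex, then
$\tilde H^r(K;\mathbb Z_2)\cong\tilde H_{n-r-1}(S^n\setminus K;\mathbb Z_2)$ for all $r$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4]{kollar}}]\label{lem:kollar}
Put $B(l)=\binom{l}{\lfloor l/2\rfloor}$. Let $P$ be a real polynomial map on $R^p$ of degree at most $d$ that has $\theta$ as an isolated real zero. Then there is $c>0$ such that $\|P(u)\|\ge c\|u\|^{B(p-1)d^p}$ for all $u$ near $\theta$.
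\end{lemma}

\section{Sets of tensors with coherent row representatives}

In this section, we define the tensor sets that occur in the criterion.

Let $\tA=\{\A_1,\dots,\A_k\}$ with $\A_j\in R^{[m,n]}$, repetitions being allowed. Write $f_{ij}(x)=(\A_jx^{m-1})_i$ and $q_{ij}=(q_j)_i$, so that
\begin{equation}\label{eq:H}
H_{\tq}(x)_i=\min_{j\in[k]}\,(q_{ij}+f_{ij}(x)),\qquad i\in[n].
\end{equation}
For $\sigma\in[k]^n$, the \emph{row representative} $F_\sigma$ and its determinant $J_\sigma$ are
\begin{equation}\label{eq:F}
F_\sigma=(f_{1\sigma_1},\dots,f_{n\sigma_n})^T,\qquad J_\sigma=\det F_\sigma'.
\end{equation}
Each $F_\sigma$ is given by a tensor in $R^{[m,n]}$. Formulas \eqref{eq:H} and \eqref{eq:F} will also be used for more general functions $f_{ij}$.

\begin{definition}\label{def:types}
The set $\tA$ is said to be of
\begin{enumerate}
\item \emph{type strong $VP$} if, for any $x\ne y$, there is $i\in[n]$ such that the numbers $f_{ij}(x)-f_{ij}(y)$, $j\in[k]$, are all positive or all negative;
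\item \emph{type non-degenerate} if, for every $\sigma$, the only zero of $F_\sigma$ is $\theta$;
\item \emph{type $VW$} if it is of type non-degenerate and there is $\varepsilon\in\{1,-1\}$ with
\begin{equation}\label{eq:sign}
\varepsilon J_\sigma(x)\ge0\quad\text{for all }x\in R^n,\ \sigma\in[k]^n.
\end{equation}
\end{enumerate}
\end{definition}

For $k=2$, item 1 is Definition 3.2 of \cite{lw}.

We call $\sigma$ and $\tau$ \emph{adjacent} if they differ in exactly one position. Any two elements of $[k]^n$ are joined by a chain of adjacent ones. When a position $i$ is fixed and $G:R^n\to R^{n-1}$, we write $[h,G]$ for the map obtained by inserting the function $h$ into $G$ as the $i$th component. If $G$ is polynomial, expansion along the $i$th row gives a polynomial vector field $V$, depending only on $G$, such that
\begin{equation}\label{eq:V}
\det[h,G]'=\nabla h^TV\quad\text{for every polynomial }h.
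\end{equation}
It satisfies $G'V=\theta$, and $V\ne\theta$ wherever $G'$ has rank $n-1$. For $n=1$, the map $G$ is empty and $V=1$.

\begin{lemma}\label{lem:curve}
Let $[f,G]$ and $[g,G]$ be proper polynomial maps whose Jacobian determinants are both nonnegative on $R^n$, or both nonpositive on $R^n$. Then $\deg[f,G]=\deg[g,G]$.
\end{lemma}

\begin{proof}
Replacing $x_1$ by $-x_1$ if necessary, we assume that the determinants are nonnegative. Take a regular value $c$ of $G$. Then $M=G^{-1}(c)$ is a closed subset of $R^n$ and a smooth curve, possibly empty, oriented by $V$. Each component of $M$ is a circle, or a line whose two ends tend to infinity.

By \eqref{eq:V}, $f$ is nondecreasing along each component. Hence it is constant on each circle. On each line it runs from $-\infty$ to $+\infty$, because $[f,G]$ is proper. Let $t$ be a regular value of $f|_M$. It is attained on no circle and exactly once on each line, and $\det[f,G]'>0$ at the points where it is attained. By (D1), $\deg[f,G]$ is the number of noncompact components of $M$. The same argument applies to $g$, with the same $M$.
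\end{proof}

\begin{proposition}\label{pro:index}
If $\tA$ is of type $VW$, then all row representatives have the same degree. Its absolute value $\mu(\tA)$ is the number of solutions of $F_\sigma(x)=b$, for any $\sigma$ and any regular value $b$ of $F_\sigma$.
\end{proposition}

\begin{proof}
The representatives are proper by (D3). Lemma \ref{lem:curve}, applied along chains of adjacent indices, gives the first statement. The second follows from (D1) and \eqref{eq:sign}.
\end{proof}

We call $\mu(\tA)$ the \emph{index} of $\tA$. It can be found by solving a single tensor equation. By (D3), it is odd when $m$ is even, and it equals $1$ when some $\A_j$ is a $P$-tensor.

Examples \ref{ex:plane} and \ref{ex:quat} show two things: (1) the index need not be $1$; (2) type $VW$ does not force solutions to be isolated.

\begin{example}\label{ex:plane}
Let $m=4$, $n=2$, $a_1,\dots,a_k\in R$ and
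\[
\A_jx^3=(x_1^3+a_jx_1x_2^2,\ x_2^3+a_jx_1^2x_2)^T.
\]
With $s=a_{\sigma_1}$ and $t=a_{\sigma_2}$,
\[
J_\sigma(x)=3\left(tx_1^4+(3-st)x_1^2x_2^2+sx_2^4\right).
\]
This form is nonnegative exactly when $s,t\ge0$ and $st\le9$. It is nonpositive exactly when $s,t<0$ and $st\ge1$. The map $F_\sigma$ has a nontrivial zero exactly when $s,t<0$ and $st=1$. So $\tA$ is of type $VW$ in just two cases.
\begin{enumerate}
\item[(1)] All $a_j\in[0,3]$. Then $\A_1$ is a $P$-tensor and $\mu(\tA)=1$.
\item[(2)] All $a_j<-1$. Then $e_1$ is a regular value of $\A_1x^3$ with three preimages, and $\mu(\tA)=3$.
\end{enumerate}
\end{example}

\begin{example}\label{ex:quat}
Let $m=n=4$. Identify $x=(u,v)\in R\times R^3$ with a quaternion, and let every $\A_jx^3$ be its cube:
\[
\A_jx^3=\left(u^3-3u\|v\|^2,\ (3u^2-\|v\|^2)v\right).
\]
Then $\|F_\sigma(x)\|=\|x\|^3$ and $J_\sigma(x)=9\|x\|^4(3u^2-\|v\|^2)^2$, so $\tA$ is of type $VW$. A nonreal quaternion has three cube roots, so $\mu(\tA)=3$. If all $q_j=-e_1$, the solution set consists of $e_1$ and the whole sphere $u=-\frac12$, $\|v\|=\frac{\sqrt3}{2}$.
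\end{example}

\section{Unique solvability of the VTCP}

In this section, we prove the criterion and its extensions.

Four lemmas are needed. The first shows that the continuum of solutions in Example \ref{ex:quat} cannot occur in degree $\pm1$. It is false for smooth maps, already for $n=1$.

\begin{lemma}\label{lem:rigid}
Let $F:R^n\to R^n$ be a proper polynomial map. If $\det F'$ does not change sign and $|\deg F|=1$, then $F$ is a homeomorphism.
\end{lemma}

\begin{proof}
After a reflection, $\det F'\ge0$ and $\deg F=1$. By (D1), $F$ is onto and $\det F'>0$ on a dense set.

We first show that every fiber is connected. Otherwise some compact fiber $F^{-1}(b)$ is covered by two disjoint bounded open sets $U_1,U_2$, both of which meet it. Choose an open ball $W$ about $b$ that misses $F(\partial U_1\cup\partial U_2)$. For $l=1,2$, the nonempty open set $U_l\cap F^{-1}(W)$ contains a point with $\det F'>0$. Its image therefore has interior points, and so contains a regular value $b_l$. Hence
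\[
\deg(F,U_l,b)=\deg(F,U_l,b_l)\ge1.
\]
Additivity gives $\deg F\ge2$, a contradiction.

Now let $Y$ be the semialgebraic set of points with more than one preimage, and suppose that $Y\ne\emptyset$. Let $Z$ be its real Zariski closure and $X=F^{-1}(Z)$. Both are real algebraic sets. Put $s=\dim Z$ and $r=\dim X$. A fiber over a point of $Y$ is connected and is not a point, so its dimension is at least $1$. Lemma \ref{lem:rag}(a),(b) gives
\begin{equation}\label{eq:dim}
r\ge\dim F^{-1}(Y)\ge s+1\ge1.
\end{equation}
In particular $Z\ne R^n$, and then $X\ne R^n$ because $F$ is onto. The restriction $F:R^n\setminus X\to R^n\setminus Z$ is a continuous bijection, hence a homeomorphism by (D2).

Identify $R^n\cup\{\infty\}$ with $S^n$ by the stereographic projection $(u,t)\mapsto u/(1-t)$, and put $\hat X=X\cup\{\infty\}$ and $\hat Z=Z\cup\{\infty\}$. If $X$ is the zero set of a polynomial $p$ of degree $D$, then $\hat X$ is the zero set on $S^n$ of the polynomial $(1-t)^{D+1}p(u/(1-t))$. Thus $\hat X$ is a compact real algebraic set of dimension $r$. Likewise $\hat Z$ is one of dimension $s$. Their complements in $S^n$ are homeomorphic, so Lemma \ref{lem:alex} yields
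\[
\tilde H^r(\hat X;\mathbb Z_2)\cong\tilde H_{n-r-1}(R^n\setminus X;\mathbb Z_2)
\cong\tilde H_{n-r-1}(R^n\setminus Z;\mathbb Z_2)\cong\tilde H^r(\hat Z;\mathbb Z_2).
\]
The last group is zero, since $r>s$ by \eqref{eq:dim}. As $r\ge1$, the first group is dual to $H_r(\hat X;\mathbb Z_2)$, which is nonzero by Lemma \ref{lem:rag}(c). This contradiction shows that $Y=\emptyset$. So $F$ is bijective, and it is a homeomorphism by (D2).
\end{proof}

The second lemma passes from the representatives to the minimum map.

\begin{lemma}\label{lem:glue}
Let the $f_{ij}$ be continuous functions on $R^n$. If all $F_\sigma$ are homeomorphisms of $R^n$ with the same degree, then $H_{\tq}$ is a homeomorphism of $R^n$ for every $\tq$.
\end{lemma}

\begin{proof}
Consider a homeomorphism of $R\times R^{n-1}$ of the form $(t,c)\mapsto(\varphi(t,c),c)$. Each $\varphi(\cdot,c)$ is a strictly monotone bijection of $R$. By continuity, the sign $\delta$ of $\varphi(1,c)-\varphi(0,c)$ does not depend on $c$. Let $\varphi(t_0,\theta)=0$. The linear homotopy to the map $(t,c)\mapsto(\delta(t-t_0),c)$ vanishes only at $(t_0,\theta)$, so the degree of the homeomorphism is $\delta$.

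We claim that if $[h_1,G],\dots,[h_k,G]$ are homeomorphisms of degree $\varepsilon$, then so is $[\min_jh_j,G]$. After permuting the components, we may assume that $h_j$ occupies the first position. Put $\Phi=[h_1,G]$. Then
\[
[h_j,G]\circ\Phi^{-1}(t,c)=(\varphi_j(t,c),c)
\]
is a homeomorphism of degree $1$. Hence every $\varphi_j(\cdot,c)$ is an increasing bijection of $R$, and so is $\min_j\varphi_j(\cdot,c)$. Thus $(t,c)\mapsto(\min_j\varphi_j(t,c),c)$ is a continuous bijection. By (D2) and the first paragraph, it is a homeomorphism of degree $1$. Composing with $\Phi$ proves the claim.

For $0\le r\le n$, let $F^r_\sigma$ have $i$th component $\min_j(q_{ij}+f_{ij})$ for $i\le r$, and $q_{i\sigma_i}+f_{i\sigma_i}$ for $i>r$. The maps $F_\sigma^0$ are translates of the $F_\sigma$, so they are homeomorphisms with a common degree. The claim, applied in position $r$, carries this property from the maps $F_\sigma^{r-1}$ to the maps $F_\sigma^r$. Finally, $F^n_\sigma=H_{\tq}$.
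\end{proof}

The other two lemmas construct problems with two solutions.

\begin{lemma}\label{lem:two}
Let the $f_{ij}$ be arbitrary functions and $x,y\in R^n$. There is $\tq$ with $H_{\tq}(x)=H_{\tq}(y)=\theta$ if and only if
\begin{equation}\label{eq:two}
\min_j\,(f_{ij}(x)-f_{ij}(y))\le0\le\max_j\,(f_{ij}(x)-f_{ij}(y))\quad\text{for all }i\in[n].
\end{equation}
In particular, such a $\tq$ exists if $F_\sigma(x)=F_\sigma(y)$ for some $\sigma$.
\end{lemma}

\begin{proof}
If \eqref{eq:two} fails at $i$, the $k$ differences have one strict sign, and $H_{\tq}(x)_i\ne H_{\tq}(y)_i$ for every $\tq$. If \eqref{eq:two} holds, take $q_{ij}=-\min\{f_{ij}(x),f_{ij}(y)\}$. Then $q_{ij}+f_{ij}(x)=\max\{f_{ij}(x)-f_{ij}(y),0\}$, whose minimum over $j$ is $0$. The same holds with $x$ and $y$ exchanged.
\end{proof}

For polynomials $f_{ij}$, we call $x$ a \emph{simple solution} for $\tq$ if there is $\sigma$ with
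\[
J_\sigma(x)\ne0,\qquad q_{i\sigma_i}+f_{i\sigma_i}(x)=0,\qquad q_{ij}+f_{ij}(x)>0\qquad(i\in[n],\ j\ne\sigma_i).
\]
By the inverse function theorem, each neighborhood of a simple solution contains a solution for all data close enough to $\tq$.

\begin{lemma}\label{lem:simple}
Let the $f_{ij}$ be polynomials.
\begin{enumerate}
\item[(a)] If $F_\sigma(x)=F_\sigma(y)$ and $J_\sigma(x)J_\sigma(y)\ne0$, then $x$ and $y$ are simple solutions for a common $\tq$.
\item[(b)] If $\sigma,\tau$ are adjacent and $J_\sigma(x)J_\tau(x)<0$, then every neighborhood of $x$ contains a point $y\ne x$ such that $x$ and $y$ are simple solutions for a common $\tq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $q_{i\sigma_i}=-f_{i\sigma_i}(x)$ for all $i$, and take the remaining $q_{ij}$ large.

(b) Let $\sigma$ and $\tau$ differ in position $l$, and write $F_\sigma=[f,G]$ and $F_\tau=[g,G]$. Along the integral curve of $V$ through $x$, the map $G$ is constant. By \eqref{eq:V}, the derivatives of $f$ and $g$ along this curve are $J_\sigma$ and $J_\tau$. Moving a short distance in the appropriate direction, we reach $y$ with
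\[
G(y)=G(x),\qquad f(y)>f(x),\qquad g(y)<g(x),\qquad J_\tau(y)\ne0.
\]
Take $q_{i\sigma_i}=-f_{i\sigma_i}(x)$ for all $i$, take $q_{l\tau_l}=-g(y)$, and take the remaining $q_{ij}$ large. Then $x$ is a simple solution with the choice $\sigma$, and $y$ is one with the choice $\tau$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m$ be even and $\tA=\{\A_1,\dots,\A_k\}$ with $\A_j\in R^{[m,n]}$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] the VTCP$(\tA,\tq)$ has exactly one solution for every $\tq$;
\item[(ii)] $\tA$ is of type strong $VP$;
\item[(iii)] $\tA$ is of type non-degenerate, and the VTCP$(\tA,\tq)$ has at most one solution for every $\tq$ in a dense subset of $(R^n)^k$;
\item[(iv)] $\tA$ is of type $VW$ and $|\deg F_\sigma|=1$ for at least one $\sigma$, that is, $\mu(\tA)=1$;
\item[(v)] all row representatives are homeomorphisms of $R^n$ with the same degree.
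\end{enumerate}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$: By Lemma \ref{lem:two}, condition \eqref{eq:two} fails whenever $x\ne y$. This is the definition of type strong $VP$.

$(ii)\Rightarrow(iii)$: Taking $y=\theta$ in Definition \ref{def:types} shows that $F_\sigma(x)\ne\theta$ for $x\ne\theta$. By Lemma \ref{lem:two}, no $\tq$ admits two solutions.

$(iii)\Rightarrow(iv)$: No $\tq$ has two distinct simple solutions, since they would persist on an open set of data. By (D3), each $F_\sigma$ is proper and its degree $\varepsilon_\sigma$ is odd. By (D1) and Lemma \ref{lem:simple}(a), every regular value of $F_\sigma$ has exactly one preimage, and the sign of $J_\sigma$ there is $\varepsilon_\sigma$. In particular $\varepsilon_\sigma=\pm1$.

Suppose that the open set $\{x:\varepsilon_\sigma J_\sigma(x)<0\}$ is nonempty. Its image under $F_\sigma$ is open, so it contains a regular value, and this value has a preimage with the wrong sign. Hence $\varepsilon_\sigma J_\sigma\ge0$ on $R^n$.

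Let $\sigma$ and $\tau$ be adjacent. As $J_\sigma$ and $J_\tau$ are nonzero polynomials, there is $x$ with $J_\sigma(x)J_\tau(x)\ne0$. By Lemma \ref{lem:simple}(b) this product is positive, so $\varepsilon_\sigma=\varepsilon_\tau$. Thus all $\varepsilon_\sigma$ coincide, and \eqref{eq:sign} holds.

$(iv)\Rightarrow(v)$: By Proposition \ref{pro:index}, all $F_\sigma$ have the same degree, which is $\pm1$. Each is a homeomorphism by Lemma \ref{lem:rigid}.

$(v)\Rightarrow(i)$: By Lemma \ref{lem:glue}, $H_{\tq}$ takes the value $\theta$ exactly once.
\end{proof}

\begin{remark}
The implication $(ii)\Rightarrow(i)$ contains Theorem 4.7 of \cite{lw}. The existence part of that theorem is derived there from Theorem 4.4 of \cite{lw}, which we have not used and which does not hold as stated. Indeed, $n=1$, $m=4$, $\A_1=-1$, $\A_2=1$ satisfy its hypotheses, but there is no solution for $q_1=q_2=-1$.
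\end{remark}

Because the inequalities \eqref{eq:sign} are not strict, unique solvability passes to non-degenerate limits.

\begin{corollary}
Let $m$ be even. If a sequence of sets of type strong $VP$ converges entrywise to a set of type non-degenerate, then the limit is of type strong $VP$.
\end{corollary}

\begin{proof}
Along a subsequence, \eqref{eq:sign} holds with a fixed $\varepsilon$, so it holds in the limit. Each representative converges uniformly on the unit ball to a map without zeros on the unit sphere. Its degree is therefore eventually equal to that of the limit. So the limit satisfies (iv).
\end{proof}

We also obtain a differential characterization of the class introduced in \cite{bhw}.

\begin{corollary}
A tensor $\A$ of even order is a strong $P$-tensor if and only if it is a $P$-tensor and all principal minors of the Jacobian matrix of $\A x^{m-1}$ are nonnegative on $R^n$.
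\end{corollary}

\begin{proof}
Both conditions imply that $\A$ is a $P$-tensor, so we assume this. Put $\tA=\{\mathcal I,\A\}$. Since $x_i^{m-1}-y_i^{m-1}$ has the sign of $x_i-y_i$, the set $\tA$ is of type strong $VP$ exactly when $\A$ is a strong $P$-tensor. A zero of any $F_\sigma$ satisfies $x_i(\A x^{m-1})_i=0$ for all $i$, so $\tA$ is of type non-degenerate. The representative $\mathcal Ix^{m-1}$ has degree $1$. Hence (iv) holds exactly when all $J_\sigma\ge0$.

Let $S=\{i:\sigma_i=2\}$, and let $M_S(x)$ be the corresponding principal minor, with $M_\emptyset=1$. Then
\[
J_\sigma(x)=M_S(x)\prod_{i\notin S}(m-1)x_i^{m-2}.
\]
The product is nonnegative, and positive on a dense set. So $J_\sigma\ge0$ on $R^n$ if and only if $M_S\ge0$ on $R^n$.
\end{proof}

The next example uses Theorem \ref{thm:main} to find an exact parameter range in every dimension.

\begin{example}
Let $m=4$, $n\ge2$, $a_{ij}\ge0$ and
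\[
(\A_jx^3)_i=x_i^3+a_{ij}x_ix_{i+1}^2,\qquad x_{n+1}:=x_1.
\]
Every representative is given by a $P$-tensor, so we only have to decide when all $J_\sigma\ge0$. Put $s_i=a_{i\sigma_i}$ and $\gamma=(s_1\cdots s_n)^{1/n}$. By H\"older's inequality,
\[
J_\sigma(x)=\prod_{i}(3x_i^2+s_ix_{i+1}^2)-(-2\gamma)^n\prod_ix_i^2
\ \ge\ \left((3+\gamma)^n-(-2\gamma)^n\right)\prod_ix_i^2.
\]
If $\gamma>0$, there is a positive vector with $s_ix_{i+1}^2=\gamma x_i^2$ for all $i$, and equality holds at it. Consequently, the VTCP$(\tA,\tq)$ is uniquely solvable for all $\tq$ if and only if
\[
n\text{ is odd}\qquad\text{or}\qquad\prod_{i=1}^n\max_{j\in[k]}a_{ij}\le3^n.
\]
For even $n$ this includes the case of equality, in which some $J_\sigma$ vanishes at a positive vector. Substituting $-x$ for $x$ gives the same conclusion for $\{-\A_1,\dots,-\A_k\}$. None of these negated tensors is an $R$-tensor, as $x=e_1$, $t=1$ shows.
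\end{example}

\begin{remark}
Conditions (1)--(3) of the introduction are independent. For the pair consisting of $\mathcal I$ and the zero tensor, only (1) fails. In Example \ref{ex:plane}, only (2) fails when all $a_j=4$, and only (3) fails when all $a_j=-3$.
\end{remark}

Next, we drop homogeneity. This covers tensors of different orders, as well as lower order terms.

\begin{theorem}\label{thm:poly}
Let the $f_{ij}$ be arbitrary real polynomials on $R^n$. The equation $H_{\tq}(x)=\theta$ has exactly one solution for every $\tq$ if and only if all $F_\sigma$ are proper, \eqref{eq:sign} holds for some $\varepsilon\in\{1,-1\}$, and $|\deg F_\sigma|=1$ for at least one $\sigma$.
\end{theorem}

\begin{proof}
Sufficiency. By Lemma \ref{lem:curve}, all $F_\sigma$ have the same degree $\pm1$. Lemmas \ref{lem:rigid} and \ref{lem:glue} then show that $H_{\tq}$ is a homeomorphism.

Necessity. By Lemma \ref{lem:two}, each $F_\sigma$ is injective. An injective polynomial map of $R^n$ into itself is onto \cite{bbr}. So $F_\sigma$ is a homeomorphism, and in particular it is proper with odd degree. The proof of $(iii)\Rightarrow(iv)$ above used homogeneity only to obtain these two properties. It therefore applies here and gives \eqref{eq:sign}.
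\end{proof}

We now turn to tensors of odd order. Here $x$ and $-x$ solve the same problems, and every point solves some problem, so statement (i) never holds. The natural substitute is unique solvability up to sign.

\begin{theorem}\label{thm:odd}
Let $m$ be odd. The solution set of the VTCP$(\tA,\tq)$ has the form $\{x,-x\}$, possibly with $x=\theta$, for every $\tq$ if and only if $n=2$ and $\tA$ is of type $VW$ with $\mu(\tA)=2$.
\end{theorem}

\begin{proof}
We begin with a set of type non-degenerate in dimension $2$, and identify $R^2$ with the complex plane. The $f_{ij}$ are even, so $f_{ij}(z)=g_{ij}(z^2)$ with continuous $g_{ij}$. Thus $F_\sigma(z)=G_\sigma(z^2)$, where $G_\sigma$ is the representative formed from the $g_{ij}$. Write
\[
F_\sigma(re^{\mathrm i\omega})=r^{m-1}\rho(\omega)e^{\mathrm i\psi(\omega)}
\]
with real analytic functions $\rho>0$ and $\psi$. Then
\begin{equation}\label{eq:polar}
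J_\sigma=(m-1)r^{2m-4}\rho^2\psi',\qquad \psi(\omega+\pi)-\psi(\omega)=\pi\deg F_\sigma.
\end{equation}
The map $G_\sigma$ sends each ray from the origin bijectively onto a ray. So it is injective exactly when the circle map $e^{2\mathrm i\omega}\mapsto e^{\mathrm i\psi(\omega)}$ is injective, that is, when $\psi$ is strictly monotone and $\psi(\omega+\pi)-\psi(\omega)=\pm2\pi$. A nonconstant monotone analytic function is strictly monotone. Hence
\begin{equation}\label{eq:planar}
G_\sigma\text{ is injective}\iff J_\sigma\text{ does not change sign and }|\deg F_\sigma|=2.
\end{equation}
In this case $G_\sigma$ is a homeomorphism of degree $\frac12\deg F_\sigma$.

Sufficiency. By Proposition \ref{pro:index} and \eqref{eq:planar}, the $G_\sigma$ are homeomorphisms with the same degree. Lemma \ref{lem:glue}, applied to the $g_{ij}$, shows that each $\tq$ determines exactly one value of $z^2$.

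Necessity. By Lemma \ref{lem:two}, $F_\sigma(x)=F_\sigma(y)$ implies $y=\pm x$. So $\tA$ is of type non-degenerate. By homogeneity, $F_\sigma/\|F_\sigma\|$ induces a continuous injection of the projective space $RP^{n-1}$ into $S^{n-1}$. If $n\ge3$, this injection is a homeomorphism by (D2) and compactness. That is impossible, because only one of the two spaces is simply connected.

If $n=1$, the $\A_j$ are numbers. Solvability for $q_1=\dots=q_k=1$ requires some $\A_j<0$, while solvability for $q_1=\dots=q_k=-1$ requires all $\A_j>0$. Hence $n=2$.

Each $G_\sigma$ is now injective. By \eqref{eq:planar}, $|\deg F_\sigma|=2$ and the nonzero polynomial $J_\sigma$ does not change sign. Suppose that two adjacent indices have opposite signs. Then Lemma \ref{lem:simple}(b), applied at a point $x\ne\theta$, gives two solutions $x,y$ of one problem with $y\ne\pm x$. This is excluded, so \eqref{eq:sign} holds.
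\end{proof}

The conditions of Theorem \ref{thm:odd} are met, for instance, when each $\A_jx^2$ is a positive multiple of $(x_1^2-x_2^2,\,2x_1x_2)^T$.

Finally, we bound the distance to the solution given by Theorem \ref{thm:main} in terms of the residual.

\begin{theorem}\label{thm:error}
Let $m$ be even and $n\ge2$, and let $\tA$ satisfy the conditions of Theorem \ref{thm:main}. Put $N=B(n-2)(m-1)^{n-1}$. For each $\tq$, with solution $x^*$, there is $C>0$ such that
\begin{equation}\label{eq:error}
\|x-x^*\|\le C\max\left\{\|H_{\tq}(x)\|^{1/N},\ \|H_{\tq}(x)\|^{1/(m-1)}\right\}\quad\text{for all }x\in R^n.
\end{equation}
\end{theorem}

\begin{proof}
Put $d=m-1$. Below, $c$ and $C$ denote positive constants that may change from line to line. For each $x$ there is $\sigma$ with $H_{\tq}(x)=F_\sigma(x)+(q_{i\sigma_i})_{i\in[n]}$. By (D3), $\|H_{\tq}(x)\|\ge c\|x\|^d-C$, which gives \eqref{eq:error} for large $\|x\|$. On a compact set not containing $x^*$, the residual is bounded away from zero. It remains to consider $x$ near $x^*$.

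For such $x$, the minimum in row $i$ is attained at an index $j$ with $q_{ij}+f_{ij}(x^*)=0$. So $H_{\tq}(x)=F_\sigma(x)-F_\sigma(x^*)$ for some $\sigma$. If $x^*=\theta$, (D3) finishes the proof. If $x^*\ne\theta$, it suffices to show, for each of the finitely many maps $F=F_\sigma$, that
\[
\|x-x^*\|\le C\eta^{1/N}\quad\text{for $x$ near }x^*,\qquad\text{where }\eta=\|F(x)-F(x^*)\|.
\]

The map $F$ is homogeneous, and it is injective by (v). After invertible linear changes of coordinates in the domain and in the range, we may assume that $x^*=F(x^*)=e_n$. Write $x=t(u,1)$, with $u\in R^{n-1}$ near $\theta$ and $t$ near $1$. Write $F(u,1)=(P(u),p(u))$, so that $P(\theta)=\theta$ and $p(\theta)=1$.

If $u$ is small and $P(u)=\theta$, then $F(p(u)^{-1/d}(u,1))=e_n$, and injectivity gives $u=\theta$. So Lemma \ref{lem:kollar} applies to $P$ in $n-1$ variables, and $\|P(u)\|\ge c\|u\|^N$. From $t^d\|P(u)\|\le\eta$ we get $\|u\|\le C\eta^{1/N}$. From $|t^dp(u)-1|\le\eta$ we get $|t-1|\le C(\eta+\|u\|)$. Hence $\|x-e_n\|\le t\|u\|+|t-1|\le C\eta^{1/N}$ for $\eta\le1$.
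\end{proof}

For comparison, the error bounds in \cite{pn} rest on a general estimate \cite[Lemma 2.1]{pn} which, for $n$ equations of degree $m-1$, has $m(3m-3)^{2n-2}$ in place of $N$. The following homogeneous version of \cite[Example 1]{kollar} limits any further improvement.

\begin{example}
Let $d=m-1$ be odd, let all $q_j=-e_n$, and for all $j$ let
\[
f_{ij}(x)=x_i^d-x_{i+1}x_n^{d-1}\quad(i\le n-2),\qquad f_{n-1,j}(x)=x_{n-1}^d,\qquad f_{nj}(x)=x_n^d.
\]
Back substitution shows that the only representative is a homeomorphism. So (v) holds, and $x^*=e_n$. At $x=(t,t^d,\dots,t^{d^{n-2}},1)^T$ with $t>0$, we have $\|x-x^*\|\ge t$ and $\|H_{\tq}(x)\|=t^{d^{n-1}}$. Hence a bound $\|x-x^*\|\le C\|H_{\tq}(x)\|^{1/L}$ near $x^*$ requires $L\ge(m-1)^{n-1}$. Thus $N$ is optimal for $n=2$ and $n=3$, and optimal up to the factor $B(n-2)$ in general.
\end{example}

\section{Conclusions}

In this paper, we have extended the row $\mathcal W$-property from matrices to tensors. In even order, the VTCP is uniquely solvable for all constant terms exactly when the tensor set is of type $VW$ with index $1$, and the analogous criterion holds for polynomial data. In odd order, unique solvability up to sign holds exactly in dimension $2$, for type $VW$ with index $2$. We have also given a global error bound. For $n\ge4$, we have not determined whether the factor $B(n-2)$ in its exponent can always be removed.

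\begin{thebibliography}{99}

\bibitem{cps} R.W. Cottle, J.-S. Pang, R.E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem{mk} N. Megiddo, M. Kojima, On the existence and uniqueness of solutions in nonlinear complementarity theory, \emph{Math. Program.} 12 (1977), 110--130.

\bibitem{fp} F. Facchinei, J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.

\bibitem{sq} Y. Song, L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, \emph{Ann. Appl. Math.} 33 (2017), 308--323.

\bibitem{bhw} X.-L. Bai, Z.-H. Huang, Y. Wang, Global uniqueness and solvability for tensor complementarity problems, \emph{J. Optim. Theory Appl.} 170 (2016), 72--84.

\bibitem{gs94} M.S. Gowda, R. Sznajder, The generalized order linear complementarity problem, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 779--795.

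\bibitem{sg95} R. Sznajder, M.S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, \emph{Linear Algebra Appl.} 223/224 (1995), 695--715.

\bibitem{cqw} M. Che, L. Qi, Y. Wei, The generalized order tensor complementarity problems, \emph{Numer. Math. Theory Methods Appl.} 13 (2020), 131--149.

\bibitem{lw} L.-M. Li, S.-L. Wu, Some properties of the solution of the vertical tensor complementarity problem, arXiv:2212.01115 (December 2022).

\bibitem{pn} T.-S. Pham, C.H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332.

\bibitem{ysp} P.K. Yadav, S. Sharma, K. Palpandi, The horizontal tensor complementarity problem, arXiv:2312.01400.

\bibitem{sv} S. Sharma, V. Vetrivel, Extended horizontal tensor complementarity problems, arXiv:2504.07925.

\bibitem{gn} D. Gale, H. Nikaido, The Jacobian matrix and global univalence of mappings, \emph{Math. Ann.} 159 (1965), 81--93.

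\bibitem{gs99} M.S. Gowda, R. Sznajder, Weak univalence and connectedness of inverse images of continuous functions, \emph{Math. Oper. Res.} 24 (1999), 255--261.

\bibitem{church} P.T. Church, Differentiable monotone maps on manifolds. II, \emph{Trans. Amer. Math. Soc.} 158 (1971), 493--501.

\bibitem{borel} A. Borel, Injective endomorphisms of algebraic varieties, \emph{Arch. Math.} 20 (1969), 531--537.

\bibitem{kl} D. Kuhn, R. L\"owen, Piecewise affine bijections of $\mathbb R^n$, and the equation $Sx^+-Tx^-=y$, \emph{Linear Algebra Appl.} 96 (1987), 109--129.

\bibitem{kollar} J. Koll\'ar, An effective \L ojasiewicz inequality for real polynomials, \emph{Period. Math. Hungar.} 38 (1999), 213--221; arXiv:math/9904161.

\bibitem{lloyd} N.G. Lloyd, \emph{Degree Theory}, Cambridge University Press, 1978.

\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

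\bibitem{bredon} G.E. Bredon, \emph{Topology and Geometry}, Springer, 1993.

\bibitem{bbr} A. Bia\l ynicki-Birula, M. Rosenlicht, Injective morphisms of real algebraic varieties, \emph{Proc. Amer. Math. Soc.} 13 (1962), 200--203.

\end{thebibliography}

\end{document}
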